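# Sharp model size bounds for combined partition-based variable screening

Claude

*Autonomous unpublished manuscript*

## Summary

Combined partition-based screening fits a regression within each group of $K$ partitions and keeps a covariate if any of its coefficients reaches a threshold $\gamma$. The known bound on the number selected is linear in $K$. We determine how far it can be improved at the population level, for well-conditioned covariates, bounded response variance and groupwise information bounded below. One partition then selects $O(\gamma^{-2})$ covariates. For nested partitions in generalized linear models, such as the cuts of a dendrogram, we find the exact worst-case order for every $K$ and maximum group size; its largest value is $\gamma^{-2}\log^3(1/\gamma)$. For $K\le\gamma^{-2}$ shifts of a window on a line, with a linear model or Gaussian covariates, the worst case is $\gamma^{-2}K^\theta$ up to powers of $\log K$. Here $\theta=(2/\pi)\arcsin\{(\chi-1)/(\chi+1)\}$ and $\chi$ bounds the condition number. For unrestricted partitions the linear bound is attained when $K$ is at most the maximum group size. In Gaussian linear models, under growth conditions, the same orders govern the minimum model size in samples.

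**Keywords:** False positive; Hierarchical clustering; Maximal inequality; Partition; Ultrahigh-dimensional variable screening.

## 1. Introduction

Variable screening aims to retain every active covariate in a set small enough for further analysis. Marginal screening at threshold $n^{-\kappa}$ selects $O(n^{2\kappa})$ covariates when their covariance matrix has bounded eigenvalues (Fan & Lv, 2008; Fan & Song, 2010), but it can miss signals that cancel. Remedies include conditioning on known predictors (Barut et al., 2016), fitting blocks of correlated covariates (He et al., 2019) and searching random subspaces (Tian & Feng, 2023).

Kang et al. (2017) proposed fitting a generalized linear model within each group of a partition. Because a good partition is seldom known, they take each covariate's largest absolute coefficient over $K$ partitions. Their imaging study includes six cuts of a hierarchical clustering. By their Theorem 6, one good partition suffices for sure screening, and for fixed $K$ the selected set has size $O(n^{2\kappa}\sum_kV^{(k)})$, where $V^{(k)}$ is a residual variance. For well-conditioned designs this is $O(Kn^{2\kappa})$. We know of no sharper bound for the procedure and no lower bound.

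A small example shows why extra partitions have a cost. Let $Y=X_1+\varepsilon$, where $X_1,X_2,X_3$ are jointly normal with unit variances, $\mathrm{corr}(X_1,X_2)=\mathrm{corr}(X_2,X_3)=0.5$ and $\mathrm{corr}(X_1,X_3)=0$. Although $X_3$ is independent of $Y$, its population coefficient in the group $\{2,3\}$ is $-1/3$. Each partition can create such false positives, more data do not remove them, and the maximum keeps them all.

We show that their accumulation depends on how the partitions are related. Under the conditions of § 3, the worst-case inflation over one partition is as follows.

| Partitions | Inflation factor |
|---|---|
| Unrestricted, $K$ at most the maximum group size | $K$ |
| All cuts of a dendrogram, no limit on group size | $\log^3(1/\gamma)$ |
| $K\le\gamma^{-2}$ shifts of a window on a line | $K^\theta$, up to powers of $\log K$ |

The closest mathematical result is the Rademacher–Menshov inequality (Rademacher, 1922; Menshov, 1923), which we use in the superadditive form of Móricz (1976). It gives a squared logarithm along a single chain of models, and its sharpness rests on Hilbert-type matrices (Menshov, 1923; Kwapień & Pełczyński, 1970). We pass to trees by the heavy-path decomposition of Sleator & Tarjan (1983), and construct a design in which the resulting third logarithm is necessary. Shifted windows are not nested, but we show that they obey the same inequality when the covariances between entering and departing covariates are made imaginary. Analytic interpolation in the manner of Stein (1956) then gives $\theta$. A related link between complex coefficients and saddle points appears in Cherkaev & Gibiansky (1994).

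## 2. Combined partition-based screening

Let $X\in\mathbb R^p$ have entries with mean zero and variance one, and let $Y$ have finite variance. Write $\Sigma=\mathrm{cov}(X)$ and $c=\mathrm{cov}(X,Y)$. The expected loglikelihood of a working generalized linear model with cumulant function $b$ is
$$\ell(\beta_0,\beta)=E\{Y(\beta_0+X^{\rm T}\beta)-b(\beta_0+X^{\rm T}\beta)\}.$$
For $S\subset\{1,\ldots,p\}$, the fit $(\bar\beta^S_0,\bar\beta^S)$ maximizes $\ell$ over $\beta_0$ and over vectors $\beta$ vanishing outside $S$.

Consider $K$ partitions, not necessarily distinct, whose groups have at most $m$ members. Put $\bar\beta^{(k)}_j=\bar\beta^S_j$, where $S$ is the group of partition $k$ containing $j$. Let $\hat\beta_j^{(k)}$ be its maximum likelihood estimator from $n$ independent observations. The selected set and its population version are
$$\tilde{\mathcal M}_\gamma=\{j:\max_k|\hat\beta_j^{(k)}|\ge\gamma\},\qquad \bar{\mathcal M}_\gamma=\{j:\max_k|\bar\beta_j^{(k)}|\ge\gamma\}.$$

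**Definition 1.** The partitions are *nested* if each refines the next. They are *shifted* if, for integers $1\le s_1<\cdots<s_K\le m$, the groups of partition $k$ are the nonempty sets $(s_k+tm,\ s_k+tm+m]\cap\{1,\ldots,p\}$ with $t\in\mathbb Z$.

**Definition 2.** For $0<\rho<1$, the class $\mathcal N(\rho)$ consists of Gaussian linear models $Y=X^{\rm T}\beta+\varepsilon$, of any dimension, with Gaussian covariates, $\mathrm{var}(Y)\le3$ and all eigenvalues of $\Sigma$ in $[1-\rho,1+\rho]$. They are fitted with $b(t)=t^2/2$. The active set is $\mathcal M=\{j:\beta_j\ne0\}$.

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\rho$, and $\gamma_0$ is a sufficiently small constant of this kind. Proofs are in the Supplementary Material below.

## 3. Model size properties

### 3.1. Unrestricted partitions

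**Condition 1.** The fits exist for all groups and for the empty set. There is a $\mu>0$ with the following property whenever $S$ is a group and $T\subset S$ is a group or is empty. Near the segment joining their fits, $\ell$ can be differentiated twice in $(\beta_0,\beta_S)$ under the expectation, and on that segment
$$\lambda_{\min}\big[E\{b''(\beta_0+X^{\rm T}\beta)(1,X_S^{\rm T})^{\rm T}(1,X_S^{\rm T})\}\big]\ge\mu .$$

This plays the role of Condition 5 of Kang et al. (2017). Their Condition 6, which makes certain bias terms negligible and which they note may be restrictive, is not imposed in our bounds or our examples.

Let $N$ be any number with $N\ge\max\{1,\|c\|^2/(\mu\gamma)^2\}$. Since $\|c\|^2\le\lambda_{\max}(\Sigma)\mathrm{var}(Y)$, in $\mathcal N(\rho)$ with $\gamma\le1$ we may take $\mu=1-\rho$ and $N=6(\mu\gamma)^{-2}$. The rescaled explained deviance
$$D(S)=2\mu^{-1}\{\ell(\bar\beta_0^S,\bar\beta^S)-\ell(\bar\beta_0^\emptyset,0)\}$$
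controls how coefficients move as a group grows.

**Lemma 1.** *Under Condition 1, for $T\subset S$ as in that condition,*
$$\|\bar\beta^S-\bar\beta^T\|^2\le D(S)-D(T),\qquad D(S)\le\|c_S\|^2/\mu^2 .$$

**Proposition 1.** (i) *Under Condition 1, $|\bar{\mathcal M}_\gamma|\le KN$.*

(ii) *If $K\le m$ and $\gamma\le\gamma_0$, there are $K$ partitions and a model in $\mathcal N(\rho)$ with $|\mathcal M|=1$ such that $|\bar{\mathcal M}_\gamma\setminus\mathcal M|\gtrsim K\gamma^{-2}$.*

In this range, any improvement must therefore use relations among the partitions.

### 3.2. Nested partitions

For $M\ge1$ define
$$\Phi(K,M)=h\log^2\{e\min(K,M)/h\},\qquad h=\min\{K,\log(eM)\}.$$

**Theorem 1.** (i) *Under Condition 1, nested partitions satisfy*
$$|\bar{\mathcal M}_\gamma|\le144\,N\,\Phi\{K,\min(m,N)\}\le144\,N\log^3(eN).$$

(ii) *For all $K,m\ge1$ and $\gamma\le\gamma_0$, there are $K$ nested partitions and a model in $\mathcal N(\rho)$ with $|\mathcal M|=1$ such that*
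$$|\bar{\mathcal M}_\gamma\setminus\mathcal M|\gtrsim\gamma^{-2}\,\Phi\{K,\min(m,\gamma^{-2})\}.$$

Multiplying $M$ by a constant changes $\Phi$ by a bounded factor, so the two parts match on $\mathcal N(\rho)$. We have $\Phi=K$ for $K\le\log(eM)$, so the first few cuts of a dendrogram can be as costly as unrelated partitions. Growth then slows, and $\Phi$ has order $\log^3(eM)$ once $K$ exceeds any fixed positive power of $M$. The last bound in (i) involves none of $p$, $m$ and $K$.

### 3.3. Shifted partitions

When covariates are ordered by location, shifting the group boundaries guards against splitting a cluster of signals.

**Condition 2.** Either $b(t)=t^2/2$ or $X$ is Gaussian, and the condition number of $\Sigma$ is at most $\chi=(1+\rho)/(1-\rho)$.

**Theorem 2.** *Let the partitions be shifted, and put $\theta=(2/\pi)\arcsin\rho$.*

(i) *Under Conditions 1 and 2, $|\bar{\mathcal M}_\gamma|\lesssim NK^\theta\log^4(eK)$.*

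(ii) *If $\gamma\le\gamma_0$ and $K\le\min(m,\gamma^{-2})$, then for every choice of shifts there is a model in $\mathcal N(\rho)$ with $|\mathcal M|=1$ such that*
$$|\bar{\mathcal M}_\gamma\setminus\mathcal M|\gtrsim\gamma^{-2}K^\theta/\log^2(eK).$$

Every model in $\mathcal N(\rho)$ satisfies both conditions, so the exponent is exact. For example, condition number 3 gives $\theta=1/3$. Conditioning affects only the constant for nested partitions, but it determines the rate for shifted ones.

## 4. Extensions of the model size bounds

### 4.1. Minimum model size

The minimum model size, MMS, is the smallest value of $|\tilde{\mathcal M}_t|$ over thresholds $t$ with $\mathcal M\subset\tilde{\mathcal M}_t$. A lower bound on it applies to every method of choosing the threshold. Let $\gamma=n^{-\kappa}$ with $0<\kappa<1/2$, and consider three cases:

- unrestricted partitions with $K\le m$, where $F_-=F_+=K$;
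- nested partitions, where $F_-=F_+=\Phi\{K,\min(m,n^{2\kappa})\}$;
- shifted partitions with $K\le n^{2\kappa}/4$, where $F_-=K^\theta/\log^2(eK)$ and $F_+=K^\theta\log^4(eK)$.

**Theorem 3.** *Let the partitions be nonrandom, with $m\le n/2$ and $\log K=o(n^{1-2\kappa})$. The following hold in each case.*

(i) *For models in $\mathcal N(\rho)$ with $\log p=o(n^{1-2\kappa})$ and $\mathcal M\subset\bar{\mathcal M}_\gamma$, with probability tending to one, $\mathcal M\subset\tilde{\mathcal M}_{\gamma/2}$ and $|\tilde{\mathcal M}_{\gamma/2}|\lesssim n^{2\kappa}F_+$.*

(ii) *There are partitions and models in $\mathcal N(\rho)$, with $p=O(mn^{2\kappa})$ and $|\mathcal M|=2$, such that $\bar\beta_j^{(k)}=\beta_j\ge\gamma$ for all $j\in\mathcal M$ and all $k$, yet $\mathrm{MMS}\gtrsim n^{2\kappa}F_-$ with probability tending to one.*

In (ii), any one of the partitions used alone has minimum model size $O(n^{2\kappa})$. For groups of size $m\asymp n^{1/2}$, as recommended by Kang et al. (2017), and $K=m$ nested partitions, the worst-case order is exactly $n^{2\kappa}\log^3n$.

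### 4.2. Data-driven partition

The worst case can occur for the dendrogram that correlation-guided clustering itself produces.

**Theorem 4.** *In the nested case of Theorem 3(ii), the models can be chosen so that, with probability tending to one, the partitions coincide with cuts at $K$ nonrandom heights of the single-linkage dendrogram for the sample distances $1-|\widehat{\rm corr}(X_i,X_j)|$. The lower bound on MMS therefore holds for these data-driven partitions.*

### 4.3. Other combination rules

A *population combination rule* computes an index set from $\gamma$, the partitions and the joint law of $(Y,X_S)$ for each group $S$. It may thus use population coefficients, information matrices and goodness of fit. Call it *safe* if it retains $\{j:|\beta_j|\ge\gamma\}$ in every model of $\mathcal N(\rho)$ for which $\bar\beta^{(k)}=\beta$ for some $k$. The maximum rule is safe.

**Theorem 5.** *Let $\gamma\le\gamma_0$. There are $K$ nested partitions and a model in $\mathcal N(\rho)$ with $\bar\beta^{(1)}=\beta$ on which every safe rule selects $\gtrsim\gamma^{-2}\Phi\{K,\min(m,\gamma^{-2})\}$ covariates. For unrestricted partitions with $K\le m$, the same holds with $K\gamma^{-2}$.*

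In these two cases the maximum is optimal among safe rules, up to constants.

## 5. Discussion

The results favour taking many partitions from one hierarchy, since the number of false positives then grows by at most a cubed logarithm. They concern worst cases, and the constants in the lower bounds are small, so typical designs may behave much better.

Several questions remain. Theorem 2 leaves a logarithmic gap, and its upper bound does not cover windows in two or three dimensions. The sample results are proved only for Gaussian linear models. Theorem 5 does not cover rules that use covariances between groups, and its models need not be sparse. Finally, $1-\theta=(4/\pi)\arctan(\chi^{-1/2})$ is the optimal Hölder exponent for isotropic elliptic equations in the plane (Piccinini & Spagnolo, 1972). Methods from that subject might help to remove the logarithms.

## Supplementary Material

### A.1. Preliminary results

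*Proof of Lemma 1.* Expand $\ell$ to second order at the fit for $S$, where the gradient in $(\beta_0,\beta_S)$ vanishes. This gives the first inequality. At the fit for $\emptyset$ that gradient is $(0,c_S)$, so
$$\mu D(S)/2\le c^{\rm T}\bar\beta^S-\mu\|\bar\beta^S\|^2/2\le\|c_S\|^2/(2\mu).\qquad\square$$

The next two lemmas are classical.

**Lemma A1.** *Let $K\le2^q$, and let complex vectors $x_1,\ldots,x_K$ and real numbers $v_k$ satisfy $\|x_l-x_k\|^2\le v_l-v_k$ for $k<l$. Then $\sum_j\max_k|x_{k,j}-x_{1,j}|^2\le q^2(v_K-v_1)$.*

*Proof.* The binary expansion of $k-1$ writes $x_k-x_1$ as a sum of dyadic increments, at most one from each of $q$ generations. By Cauchy–Schwarz, the left side is at most $q$ times the sum of the squared norms of all these increments. Each generation contributes at most $v_K-v_1$. $\square$

**Lemma A2.** *The $L\times L$ matrix with entries $H_{il}=[L\sin\{\pi(i-l+1/2)/L\}]^{-1}$ is orthogonal. For $i\ge l$, $H_{il}\ge\{\pi(i-l+1/2)\}^{-1}$. Hence $\sum_{l\le k}H_{kl}\ge\pi^{-1}\log(2k+1)$.*

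*Proof.* With $\omega_r=r-(L+1)/2$ and $\iota^2=-1$,
$$(-1)^{i-l}H_{il}=L^{-1}\sum_{r=1}^L\exp\{2\pi\iota\omega_r(i-l+1/2)/L\}.$$
This is the matrix of inner products between two orthonormal Fourier bases, and the signs do not affect orthogonality. The inequalities follow from $\sin x\le x$ and an integral comparison. $\square$

A *block* is a correlation matrix $\Sigma^\circ$ together with a vector $c^\circ$. The coefficients of a set $S$ in the block are $(\Sigma^\circ_{SS})^{-1}c^\circ_S$.

**Lemma A3.** *Suppose that $\|\Sigma^\circ-I\|\le\rho-\eta$ and $0<\|c^\circ\|\le\eta$. There is a model $Y=X_p+\varepsilon$ in $\mathcal N(\rho)$ whose inactive covariates form at least $\eta^2/(2\|c^\circ\|^2)$ consecutive copies of the block. For $S$ within a copy, $\bar\beta^S$ is given by the block coefficients.*

*Proof.* Take $\lfloor\eta^2/\|c^\circ\|^2\rfloor$ independent Gaussian vectors with covariance $\Sigma^\circ$. Append $X_p$, having covariance $c^\circ$ with each of them. The added border of the covariance matrix has norm at most $\eta$. Take $\varepsilon\sim N(0,1)$ independent of $X$. $\square$

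In the unrestricted and nested cases we take $\eta=\rho/2$, partition each copy separately and leave $X_p$ as a singleton. The *trivial block*, a single variable with $c^\circ=\gamma$, gives $\gtrsim\gamma^{-2}$ false positives. In the blocks below, unspecified correlations are zero.

### A.2. Proof of Proposition 1

By Lemma 1, $\|\bar\beta^{(k)}\|^2\le\|c\|^2/\mu^2$ for each $k$, which proves (i).

For (ii), the trivial block handles $K=1$. Otherwise let $L$ be the largest power of two not exceeding $K$. Let $G$ be an $L\times L$ Hadamard matrix with constant first column, and put $\epsilon=\rho/2$. Take variables $Z_1,\ldots,Z_L,W_2,\ldots,W_L$ with $\mathrm{cov}(Z_i,W_k)=-\epsilon L^{-1/2}G_{ik}$. Let $c^\circ$ equal $a=2\gamma/(\epsilon L^{1/2})$ on the $Z_i$ and zero elsewhere.

For $2\le k\le L$, partition $k$ has the group $\{W_k\}\cup\{Z_i:G_{ik}=1\}$, of size $L/2+1\le m$. All other groups are singletons. The normal equations for the coefficient $w$ of $W_k$ and the common coefficient $z$ of the $Z_i$ are
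$$z-\epsilon L^{-1/2}w=a,\qquad w=\epsilon L^{1/2}z/2.$$
Thus $z\ge a$ and $w\ge\gamma$. At least $L-1\ge K/4$ variables are selected, while $\|c^\circ\|^2=4\gamma^2/\epsilon^2$. Apply Lemma A3. $\square$

### A.3. Proof of Theorem 1(i)

Put $M=\min(m,N)$ and $K'=\min(K,M)$, so that $1\le h\le K'$.

*Step 1: thinning.* Let $t(S)=\lfloor4D(S)/\gamma^2\rfloor$. Keep a group $S$ if $D(S)\ge\gamma^2$ and no group strictly containing it has the same value of $t$.

If $|\bar\beta_j^S|\ge\gamma$, then $D(S)\ge\gamma^2$. The largest group $S'\supset S$ with $t(S')=t(S)$ is kept, and $|\bar\beta^{S'}_j|\ge\gamma/2$ by Lemma 1. Therefore
$$|\bar{\mathcal M}_\gamma|\le4\gamma^{-2}\sum_j\max_{S\text{ kept}}|\bar\beta_j^S|^2.\tag{1}$$
Kept groups containing a given index have distinct values of $t$ in $[4,4N]$. They number at most $\min(K,m,4N)\le4K'$.

*Step 2: paths.* Give $S$ weight $|S|$ if $m\le N$, and weight $\|c_S\|^2/(\mu\gamma)^2$ otherwise. The weight is additive and lies in $[1,M]$ on kept groups. These groups form a forest under inclusion. Joining each parent to one heaviest child splits the forest into paths.

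The groups containing an index $i$ form a descending chain from a root. Whenever this chain changes path, the weight at least halves. The chain therefore meets $r_i\le\min(K,1+\log_2M)\le2h$ paths.

*Step 3: one path.* Write a path as $S_1\supset S_2\supset\cdots$, continued by empty sets. Let $D_d=D(S_d)$, and let $d_i$ be the number of its groups containing $i$. Apply Lemmas 1 and A1 on each range $2^q\le d<2^{q+1}$, and sum by parts:
$$\begin{aligned}\sum_j\max_d|\bar\beta_j^{S_d}|^2&\le2\sum_{q\ge0}\{D_{2^q}+q^2(D_{2^q}-D_{2^{q+1}})\}\le2\sum_{q\ge0}(2q+1)D_{2^q}\\&\le\frac2{\mu^2}\sum_{i\in S_1}c_i^2(1+\lfloor\log_2d_i\rfloor)^2\le\frac9{2\mu^2}\sum_{i\in S_1}c_i^2\log^2(ed_i).\end{aligned}$$

*Step 4: summation.* For fixed $i$, the values $d_i$ on its $r_i$ paths sum to at most $4K'$. The function $\log^2(ex)$ is concave and increasing for $x\ge1$, and $r\log^2(2e^2K'/r)$ is increasing for $r\le2K'$. Hence the sum of $\log^2(ed_i)$ over these paths is at most
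$$r_i\log^2(2e^2K'/r_i)\le2h\log^2(e^2K'/h)\le8\Phi(K,M).$$
The sum in (1) is thus at most $36\Phi(K,M)\|c\|^2/\mu^2$, as required. $\square$

### A.4. Proof of Theorem 1(ii)

We attach a Menshov-type chain to every node of a binary tree. Coupling the chains to the signal through Haar vectors lets every level reuse that signal while the eigenvalues stay bounded.

*Step 1: the block.* Fix integers $q,L\ge1$, and put $\epsilon=\rho/4$ and $\sigma=\epsilon(2L)^{-1/2}$. Start with variables $Z_1,\ldots,Z_{2^q}$. For each dyadic interval $A\subset\{1,\ldots,2^q\}$ of length $2R\ge2$, with halves $A^-$ and $A^+$, add variables $U_{A,u,l}$ and $W_{A,u,l}$ for $1\le u\le R$ and $1\le l\le L$. With $H$ from Lemma A2, set
$$\mathrm{cov}(Z_j,W_{A,u,l})=\pm\sigma/R\quad(j\in A^\pm),\qquad\mathrm{cov}(U_{A,u,i},W_{A,u,l})=-\epsilon H_{il}.$$
Let $c^\circ$ equal $a>0$ on the $Z_j$ and zero elsewhere. There are $2^q(1+qL)$ variables.

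The covariance between $Z$ and the $W$ variables of $A$ has rank one and norm $\epsilon$. Its left singular vector is the Haar vector of $A$. Haar vectors are orthonormal and the right singular vectors have disjoint supports, so $\|\mathrm{cov}(Z,W)\|=\epsilon$. Also $\|\mathrm{cov}(U,W)\|=\epsilon$. Thus $\|\Sigma^\circ-I\|\le\rho/2$.

*Step 2: the partitions.* Let $T(A)$ contain the $Z_j$ with $j\in A$ and all variables attached to dyadic subintervals of $A$, including $A$ itself. Put
$$S(A,k)=T(A^-)\cup\{U_{A,u,i}:\text{all }u,i\}\cup\{W_{A,u,l}:\text{all }u,\ l\le k\}.$$
For $1\le r\le q$ and $1\le k\le L$, partition $(r,k)$ consists of $S(A,k)$ and $T(A^+)$ for all $A$ of length $2^r$, with singletons elsewhere. Since $S(A,L)\cup T(A^+)=T(A)$, these $qL$ partitions are nested in lexicographic order.

*Step 3: the coefficients.* In $S(A,k)$, give coefficient $z$ to each $Z_j$, $w$ to each $W_{A,u,l}$, $y_i$ to each $U_{A,u,i}$, and zero to the other variables. The normal equations of those other variables hold because Haar vectors of subintervals of $A^-$ sum to zero. The remaining equations are
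$$z-\sigma kw=a,\qquad y_i=\epsilon w\sum_{l\le k}H_{il},\qquad w-\sigma z-\epsilon\sum_iH_{il}y_i=0\quad(l\le k).$$
By orthogonality of $H$, the last reduces to $(1-\epsilon^2)w=\sigma z$. Since $\sigma^2k\le\epsilon^2/2$, the solution has $z\ge a$ and $w\ge\sigma a$. For $k\ge L/2$, Lemma A2 gives
$$y_k\ge\frac{\epsilon\sigma a}{\pi}\log(L+1)\ge\frac{\epsilon^2a\log(eL)}{9L^{1/2}}.$$
Choose $a$ to make the right side equal to $\gamma$. The number $\nu$ of selected variables is then at least $q2^qL/4$, and
$$\|c^\circ\|^2=\frac{81\gamma^22^qL}{\epsilon^4\log^2(eL)},\qquad\frac{\nu}{\|c^\circ\|^2}\gtrsim\gamma^{-2}q\log^2(eL).\tag{2}$$

*Step 4: the parameters.* Let $M=\min(m,\gamma^{-2})$. If $M$ is below a constant depending on $\rho$, then $\Phi$ is bounded and the trivial block suffices. Otherwise take
$$q=\min\{K,\lfloor(\log_2M)/4\rfloor\},\qquad L=\lfloor\min(K,M^{1/2})/q\rfloor\ge1 .$$
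There are $qL\le\min(K,M^{1/2})$ partitions, and we repeat the last if necessary. The block has at most $2M^{3/4}\le m/2$ variables, and $\|c^\circ\|^2\le81\epsilon^{-4}M^{-1/4}\le\rho^2/4$.

We have $q\le h\lesssim q$. If $K\le M^{1/2}$, then $K/h\le2L$; otherwise $L\ge M^{1/4}$. In both cases $q\log^2(eL)\gtrsim\Phi(K,M)$. Lemma A3 and (2) finish the proof. $\square$

### A.5. Proof of Theorem 2(i)

*Step 1: reduction.* The score equations give
$$c_S=E\{b''(\bar\beta_0^S+X^{\rm T}\bar\beta^S)\}\,\Sigma_{SS}\bar\beta^S_S,$$
directly for the linear model and by integration by parts for Gaussian $X$. The expectation is a diagonal entry of the information matrix, so it is at least $\mu$. Hence $|\bar\beta_j^S|\le\mu^{-1}|(\Sigma_{SS}^{-1}c_S)_j|$.

Fix $t$. Let $B_t=(tm,tm+m]$ and $S_k=(s_k+tm,s_k+tm+m]$, both intersected with $\{1,\ldots,p\}$. Restrict $\Sigma$ and $c$ to $B_t\cup B_{t+1}$. For $k<l$,
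$$S_k\setminus S_l\subset B_t,\qquad S_l\setminus S_k\subset B_{t+1}.\tag{3}$$
For an array $x=(x_1,\ldots,x_K)$, define the norm $\|x\|_\star=(\sum_j\max_k|x_{k,j}|^2)^{1/2}$. We shall prove that the vectors $x_k=\Sigma_{S_kS_k}^{-1}c_{S_k}$, extended by zeros, satisfy
$$\|x\|_\star\lesssim K^{\theta/2}\log^2(eK)\|c\|.\tag{4}$$
Each index belongs to two of the unions $B_t\cup B_{t+1}$, so squaring (4) and summing over $t$ proves the assertion.

*Step 2: an analytic family.* Let $J$ be diagonal, with $-1$ on $B_t$ and $1$ on $B_{t+1}$. Put $\Delta=(\Sigma+J\Sigma J)/2$ and $\Gamma=\Sigma-\Delta$. Unit variances and Condition 2 give $\Delta\succeq\chi^{-1}I$. The matrices $\Delta\pm\Gamma$ have the same spectrum, so $\Delta\pm\Gamma\preceq\chi(\Delta\mp\Gamma)$. This rearranges to Wielandt's inequality $\pm\Gamma\preceq\rho\Delta$.

For $z=u+\iota v$ with $0\le u<\pi/2$, define $x_k(z)$ by replacing $\Sigma$ with
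$$\Sigma(z)=\Delta+\rho^{-1}\sin(z)\,\Gamma .$$
For real $|s|\le1$,
$$|1+s\sin z|^2=(s\cosh v+\sin u)^2+(1-s^2)\cos^2u\ge(1-\sin u)^2.$$
Indeed, if $|s|\le\sin u$, the second term is at least $\cos^4u$. Otherwise the expression is smallest at $v=0$.

Now $\Sigma(z)_{SS}=\Delta_{SS}^{1/2}(I+G_S\sin z)\Delta_{SS}^{1/2}$ for a real symmetric $G_S$ with $\|G_S\|\le1$. Thus $x_k(z)$ is analytic and
$$\|x_k(z)\|\le\chi\|c\|/(1-\sin u).\tag{5}$$

*Step 3: the imaginary axis.* Let $P=\Sigma(\iota v)$, and in this step write $x_k=x_k(\iota v)$. Since $J$ commutes with $\Delta$ and anticommutes with $\Gamma$, the matrix $JP$ is Hermitian. The residual $r_k=c-Px_k$ vanishes on $S_k$. For $k<l$ and $d=x_l-x_k$, relation (3) gives
$$\begin{aligned}d^*Pd&=x_l^*r_k+x_k^*r_l=x_l^*Jr_k-x_k^*Jr_l\\&=x_l^*Jc-x_k^*Jc-(x_l^*JPx_k-x_k^*JPx_l).\end{aligned}$$
The final bracket is purely imaginary, and $\mathrm{Re}(d^*Pd)=d^*\Delta d$. Therefore $\|x_l-x_k\|^2\le v_l-v_k$ with $v_k=\chi\,\mathrm{Re}(x_k^*Jc)$. By (5), $|v_k|\le\chi^2\|c\|^2$. Lemma A1 now yields, uniformly in $v$,
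$$\|x(\iota v)\|_\star\lesssim\log(eK)\|c\|.$$

*Step 4: interpolation.* Let $\phi=\arcsin\rho$, so that $\Sigma(\phi)=\Sigma$, and let $\delta=(\pi/2-\phi)/\{2\log(eK)\}$. By (5), $x(z)$ is bounded on the strip $0\le u\le\pi/2-\delta$. On its right edge,
$$\|x(z)\|_\star\le\frac{\chi K^{1/2}\|c\|}{1-\cos\delta}\lesssim K^{1/2}\log^2(eK)\|c\|.$$
Hadamard's three-lines theorem says that, for a bounded analytic function on a strip, the supremum of the norm on a vertical line is a log-convex function of the abscissa. Hence $\|x(\phi)\|_\star\lesssim K^{\tau/2}\log^2(eK)\|c\|$ with $\tau=\phi/(\pi/2-\delta)$. Since $\tau-\theta=2\tau\delta/\pi\le1/\log(eK)$, this is (4). $\square$

### A.6. Proof of Theorem 2(ii)

For $K\le2$, use a block of $2m$ uncorrelated variables, with $c^\circ$ equal to $\gamma$ at position $m+1$ and zero elsewhere. For $K\ge3$, put
$$\eta=\rho/\{2\log(eK)\},\quad\rho'=\rho-\eta,\quad\alpha=\pi^{-1}\arcsin\rho',\quad R=\lfloor K/3\rfloor.$$
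Then $0<\theta/2-\alpha\lesssim1/\log(eK)$, so $R^\alpha\gtrsim K^{\theta/2}$.

*Step 1: the block.* Take $2m$ variables and $H$ of order $K$. Give positions $s_i$ and $m+s_l$ covariance $-\rho'H_{il}$, so that $\|\Sigma^\circ-I\|=\rho'$. Let $c^\circ$ equal $a>0$ at these $2K$ positions and zero elsewhere.

The window $S_k=(s_k,s_k+m]$ contains $s_i$ exactly when $i>k$, and $m+s_l$ exactly when $l\le k$. All its off-diagonal covariances are therefore nonpositive. By the Neumann series, $(\Sigma^\circ_{S_kS_k})^{-1}$ has nonnegative entries.

*Step 2: a subsolution.* Let $f(y)=y^{-\alpha}-y^{\alpha-1}$, which is negative on $(0,1)$ and positive on $(1,\infty)$. Euler's integral $\int_0^\infty y^{-s}(x+y)^{-1}dy=\pi x^{-s}/\sin(\pi s)$, valid for $0<s<1$, gives
$$f(x)=\frac{\rho'}\pi\int_0^\infty\frac{f(y)}{x+y}\,dy\le\frac{\rho'}\pi\int_1^{R+1}\frac{f(y)}{x+y}\,dy+R^{-\alpha}.$$
For the tail we used $f(y)/(x+y)\le y^{-\alpha-1}$ and $\rho'\le\pi\alpha$. Setting $g_u=R^\alpha\int_u^{u+1}f(y)\,dy$ and integrating over $x\in[u,u+1]$, we obtain
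$$g_u\le1+\rho'\sum_{v=1}^R\frac{g_v}{\pi(u+v)}\qquad(1\le u\le R).\tag{6}$$
Moreover, $g_1\ge R^\alpha\int_1^2(y^{-\theta/2}-y^{\theta/2-1})\,dy\gtrsim K^{\theta/2}$.

*Step 3: comparison.* For $R\le k\le K-R$, form a vector $g$ with entry $g_u$ at positions $s_{k+u}$ and $m+s_{k+1-u}$, for $1\le u\le R$, and zeros elsewhere. Lemma A2 gives $H_{k+u,k+1-v}\ge1/\{\pi(u+v)\}$. By (6), $a\Sigma^\circ_{S_kS_k}g\le c^\circ_{S_k}$ entrywise. The coefficient at position $s_{k+1}$ in $S_k$ is therefore at least $ag_1$.

Take $a=\gamma/g_1$. At least $K/3$ variables are selected, and $\|c^\circ\|^2\lesssim\gamma^2K^{1-\theta}$. Since $K\le\gamma^{-2}$,
$$\|c^\circ\|^2/\eta^2\lesssim\gamma^{2\theta}\log^2(e\gamma^{-2}),$$
so $\|c^\circ\|\le\eta$ for $\gamma\le\gamma_0$. Apply Lemma A3. The copies have length $2m$, so the windows used remain groups. The number of false positives is $\gtrsim K\eta^2/\|c^\circ\|^2\gtrsim\gamma^{-2}K^\theta/\log^2(eK)$. $\square$

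### A.7. Proofs of Theorems 3–5

*Proof of Theorem 3.* In $\mathcal N(\rho)$, the residual $Y-X^{\rm T}\bar\beta^S$ is normal, independent of $X_S$, and has variance at most 3. Given the observations of $X_S$, the least squares error in coordinate $j$ is centred normal with variance at most $3/\{(1-\rho)\xi\}$, where $\xi$ is chi-squared on $n-|S|\ge n/2$ degrees of freedom. Since $\mathrm{pr}(\xi\le n/4)\le e^{-n/32}$,
$$\mathrm{pr}\Big(\max_{j,k}|\hat\beta_j^{(k)}-\bar\beta_j^{(k)}|>\gamma/4\Big)\le Kp\{2e^{-(1-\rho)n\gamma^2/384}+e^{-n/32}\}\to0.$$
Outside this event, $\bar{\mathcal M}_\gamma\subset\tilde{\mathcal M}_{\gamma/2}\subset\bar{\mathcal M}_{\gamma/4}$. The upper bounds of § 3 give (i).

For (ii), take the relevant example at threshold $2\gamma$. Append an independent standard normal covariate with true coefficient $\gamma$, as a singleton in the unrestricted and nested cases. The other population coefficients are unchanged, $\mathrm{var}(Y)\le3$, and each active covariate receives its true coefficient in any group containing it. Blocks have at most $2m$ variables and $\|c^\circ\|\ge(1-\rho)\gamma$, so $p=O(m\gamma^{-2})$.

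Outside the exceptional event, the new active covariate has statistic at most $5\gamma/4$. All false positives of the example have statistics at least $7\gamma/4$, and so outrank it. $\square$

*Proof of Theorem 4.* Put $\tau=\rho/100$ and start from the nested example of Theorem 3 in $\mathcal N(\tau/2)$. It has $K_0\le n^\kappa$ distinct partitions, with groups of size at most $\max(1,m/2)$. Order the covariates so that every group is an interval.

Whenever $j$ and $j+1$ share a group, let $k(j)$ be the first partition in which they do so. Add the inactive covariate
$$Q_j=a_j(X_j+X_{j+1})+\xi_j,\qquad a_j=\frac{t_{k(j)}}{1+\Sigma_{j,j+1}}\le3\tau,\qquad t_k=\tau(2-k/K_0).$$
The $\xi_j$ are centred normal, independent of everything else, and scaled so that $\mathrm{var}(Q_j)=1$. Writing $Q=BX+\xi$, we have $\|B\|\le6\tau$. The enlarged covariance matrix is within $\tau/2+\|B\Sigma\|+\|B\Sigma B^{\rm T}\|\le\rho$ of the identity.

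The variable $Q_j$ has correlation $t_{k(j)}\ge\tau$ with $X_j$ and with $X_{j+1}$. All other correlations have modulus at most $\max(\tau/2,36\tau^2)=\tau/2$. Join two covariates if their absolute correlation exceeds $t_k-\tau/(4K_0)$. The connected components form a single-linkage cut. They are the groups of partition $k$, each enlarged by its internal $Q_j$, together with singletons, and they have at most $m$ members. By independence of the $\xi_j$, the coefficients of the original covariates are unchanged.

Every absolute correlation is at least $\tau/(4K_0)$ from every cutoff. The largest error of a sample correlation is $O_{\rm p}\{(n^{-1}\log p)^{1/2}\}=o_{\rm p}(1/K_0)$. The sample and population cuts thus agree with probability tending to one, and the proof of Theorem 3(ii) applies. $\square$

*Proof of Theorem 5.* Take the example of Theorem 1(ii) or Proposition 1(ii) in $\mathcal N(\rho/3)$ and delete its active covariate. What remains has $\|\Sigma-I\|\le\rho/3$ and $\|c\|\le\rho/6$. Let $\Sigma_k$ be the block-diagonal part of $\Sigma$ for partition $k$.

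Define model $k$ as the centred Gaussian law of $(X,X',Y)$ with $\mathrm{var}(Y)=1$ and
$$\mathrm{cov}\begin{pmatrix}X\\X'\end{pmatrix}=\begin{pmatrix}\Sigma&\Sigma_k-\Sigma\\\Sigma_k-\Sigma&\Sigma\end{pmatrix},\qquad\mathrm{cov}(X,Y)=\mathrm{cov}(X',Y)=c.$$
The eigenvalues of this matrix are those of $\Sigma_k$ and $2\Sigma-\Sigma_k$, which lie in $[1-\rho,1+\rho]$. The true coefficient vector is $(\Sigma_k^{-1}c,\Sigma_k^{-1}c)$, and the explained variance is $2c^{\rm T}\Sigma_k^{-1}c<1$. The model therefore exists and belongs to $\mathcal N(\rho)$.

Apply each partition separately to $X$ and $X'$. In model $k$, partition $k$ reproduces the true coefficients. The law of $Y$ together with any one group is the same in all $K$ models, so a rule returns the same set in each. If the rule is safe, that set contains every $j$ with $\max_k|(\Sigma_k^{-1}c)_j|\ge\gamma$. These are the false positives counted in the original example. $\square$
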